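\documentclass[twocolumn,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\buc}{\mathbf{u}_c}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Boundary-Test Proof of Admissibility-Preserving Tracking under Joint Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Kumar, Gopikannan, Kumar, and Sinha for multi-input strict-feedback systems whose actuators obey individual bounds and a shared convex constraint with a feasible origin. The theorem applies when the backstepping law is well defined, the reference and its required derivatives are bounded, and the initial error lies in a sublevel set that satisfies a compatibility condition. It asserts that the input stays in an explicit compact admissible set, all signals are bounded, and the errors decay exponentially. The original proof combines an invariance theorem for arbitrary bounded commands, a conditioning lemma, and a continuation in the command bound. We replace these by one pointwise observation: compatibility makes the closed-loop input velocity point strictly inward on the boundary of the compact set. The set, the command bound, and the decay rate are unchanged. The proof covers every solution, including the case of equality in the compatibility condition. At critical points of the constraint function, where the original gain is undefined, the closed loop and the compatibility condition are read in the sense of Filippov.
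\end{abstract}

\section{Introduction}
Actuators that draw on one power supply must respect a common budget as well as their own limits. One way to enforce such restrictions is to make the input the state of a dynamical system that cannot leave the allowed set. Integral control barrier functions \cite{ames} do this by correcting an integral control law, and bounded integral control \cite{wang} does it for a sum-of-squares constraint.

Admissibility-preserving input realization (APIR) uses a filter whose gain tends to zero at the actuator limits. It was proposed for a single channel in \cite{single} and carried over to networks in \cite{network}. The anisotropic joint version (AJ-APIR) of Kumar, Gopikannan, Kumar, and Sinha \cite{source} handles a shared constraint by reducing the gain along its normal. Their main result, \cite[Theorem~2]{source}, combines this filter with backstepping \cite{kkk}.

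The only proof of that result known to us is the original one. It first shows that every command bounded by $\xi$ confines the input to a compact set $\cK$ \cite[Theorem~1]{source}. It then bounds the denominator of the control law from below \cite[Lemma~1]{source}. Finally, it passes back and forth between the command bound and the confinement in a continuation argument.

Invariance can instead be tested on the boundary of a set, an idea due to Nagumo \cite{nagumo}; see \cite{blanchini} for a survey and \cite{maghenem} for differential inclusions. A non-strict test needs uniqueness of solutions or some information outside the set \cite{konda}. A strict test needs neither. We show that the strict test holds here, although the compatibility condition is a non-strict inequality. The contributions are as follows.
\begin{itemize}
\item Under the hypotheses of \cite[Theorem~2]{source}, made precise below, we obtain all its conclusions from one boundary lemma and the usual backstepping identity. No result of \cite{source} is invoked.
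\item We settle the case of equality in the compatibility condition, which the continuation argument leaves open. The reason is elementary: the absolute value of an affine function has no strict local maximum.
\item We prove that solutions exist, in the sense of Filippov, when the input meets points at which the normal is undefined.
\end{itemize}
The controller, the set $\cK$, the estimate $\|\bG\|\le CS$ below, and the use of convexity at the joint boundary all come from \cite{source}. Our contribution is the direct closed-loop argument and the strictness that makes it work.

\section{Problem Formulation and AJ-APIR}
The plant has state $\bx\in\mathbb{R}^n$, output $y=x_1$, and input $\bu\in\mathbb{R}^m$. As in \cite{source}, we take $m\ge2$; Remark~\ref{rem:scalar} treats $m=1$. With $\bar x_i=(x_1,\dots,x_i)$, the dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\qquad 1\le i<n,\\
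\dot x_n&=f_n(\bx)+\bg^\top(\bx)\bu .
\end{aligned}
\end{equation}

\begin{definition}[Admissible inputs]
Given $u_{\min}^{(j)}<0<u_{\max}^{(j)}$ and $\varphi:\mathbb{R}^m\to\mathbb{R}$, let
\[
\cU=\{\bu:\ u_{\min}^{(j)}<u_j<u_{\max}^{(j)}\ \text{for all }j,\ \ \varphi(\bu)<0\}.
\]
\end{definition}

\begin{assumption}\label{a:phi}
The function $\varphi$ is convex and $C^1$, and $\varphi_0\triangleq-\varphi(\mathbf0)>0$.
\end{assumption}

For positive even integers $\gamma_j$, put $S_j(s)=1-(s/u_{\max}^{(j)})^{\gamma_j}$ if $s>0$ and $S_j(s)=1-(s/u_{\min}^{(j)})^{\gamma_j}$ if $s\le0$. Thus $S_j(0)=1$, and $S_j$ decreases strictly to zero toward each actuator limit. Let $S(\bu)=\prod_jS_j(u_j)$.

\begin{definition}[AJ-APIR \cite{source}]
For positive constants $p,p_\perp,p_\parallel,\gamma_\perp$, the input is generated from a command $\buc$ by
\begin{equation}\label{eq:filter}
\dot\bu=\bG\buc-p\bu,\quad
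\bG=G_\perp\bn\bn^\top+G_\parallel(\bI-\bn\bn^\top),
\end{equation}
where $\bn=\nabla\varphi/\|\nabla\varphi\|$, $G_\perp=p_\perp(-\varphi)^{\gamma_\perp}S$, and $G_\parallel=p_\parallel S$.
\end{definition}

We write the controller of \cite{source} in a uniform notation. Set $x_{n+1}=\bg^\top\bu$, $g_n=1$, $g_0=z_0=0$, and $\eta_0=y_d$, where $y_d$ is the reference. For gains $k_1,\dots,k_n,k_\varrho>0$, define
\begin{align}
z_i&=x_i-\eta_{i-1},\qquad 1\le i\le n+1,\label{eq:z}\\
\eta_i&=\frac{\dot\eta_{i-1}-f_i-g_{i-1}z_{i-1}-k_iz_i}{g_i},\quad 1\le i\le n,\label{eq:eta}\\
w&=\dot\eta_n+p\eta_n-\dot\bg^\top\bu-k_\varrho z_{n+1}-z_n,\label{eq:w}\\
\buc&=\frac{w\,\bg}{\bg^\top\bG\bg},\qquad\text{so that}\quad \bg^\top\bG\buc=w.\label{eq:uc}
\end{align}
Dots denote derivatives along \eqref{eq:plant}. Our $p$, $z_{n+1}$, and $w$ are the $p_2$, $\varrho$, and $u_c^*$ of \cite{source}. Put $\bz=(z_1,\dots,z_{n+1})$ and $V=\|\bz\|^2/2$, and fix a level $c>0$.

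At a given time, the relations $x_i=z_i+\eta_{i-1}$ recover $x_1,\dots,x_{n+1}$ from $\bz$. Hence $\bg$, $\dot\bg$, $\eta_n$, and $\dot\eta_n$ are functions of $(\bz,t)$, and \emph{$w(\bz,\bu,t)$ is affine in $\bu$}.

\begin{assumption}\label{a:ref}
The functions $y_d,\dot y_d,\dots,y_d^{(n+1)}$ are bounded and continuous.
\end{assumption}

\begin{assumption}\label{a:model}
On an open region of interest $\cX\subset\mathbb{R}^n$, the functions $f_i$, $g_i$, and $\bg$ are $C^1$, and $g_i$ and $\bg$ do not vanish. Each $\eta_i$ is a $C^1$ function of $(\bar x_i,y_d,\dots,y_d^{(i)})$. The region contains the set $\cX_c$ of states obtained from $x_i=z_i+\eta_{i-1}$ when $V\le c$ and the reference data lie in the closure of their range.
\end{assumption}

The last two sentences spell out what \cite{source} presupposes when it differentiates $\eta_i$ and divides by $g_i$ throughout $\{V\le c\}$. They hold, for example, if $\cX=\mathbb{R}^n$ and $f_i,g_i\in C^{n+1-i}$. The set $\cX_c$ is a continuous image of a compact set, so it is compact.

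The normal $\bn$ is undefined on $Z=\{\nabla\varphi=\mathbf0\}$, so a convention is needed there. We use Filippov's \cite{filippov}. Give $\bn$ any fixed unit value on $Z$. Let $\cG(\bu)$ be the convex hull of the limits of $\bG(\bu')$ as $\bu'\to\bu$ with $\bu'\notin\partial Z$. This map is upper semicontinuous, has nonempty compact convex values, and equals $\{\bG(\bu)\}$ off $\partial Z$.

A \emph{solution} is a locally absolutely continuous curve $(\bx,\bu)$ in $\cX\times\cU$ that satisfies \eqref{eq:plant}--\eqref{eq:uc} at almost every time, for some $\bG\in\cG(\bu)$. Remark~\ref{rem:cara} shows that this agrees with the notion used in \cite{source}.

\section{Parametric AJ-APIR Analysis}
Let $L=\sup_{\cU}\|\nabla\varphi\|$ and $C=\max\{p_\perp\sup_{\cU}(-\varphi)^{\gamma_\perp},\,p_\parallel\}$. The eigenvalues of each $\bG\in\cG(\bu)$ lie between $G_\perp$ and $G_\parallel$. Therefore, on $\cU$,
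\begin{equation}\label{eq:G}
0\prec\bG=\bG^\top\preceq CS(\bu)\bI,\qquad
\bG\nabla\varphi=G_\perp\nabla\varphi .
\end{equation}
In particular, \eqref{eq:uc} is defined on all of $\cU$.

Fix $\xi>0$ and $\bu(0)\in\cU$. Let $s_j^-<0<s_j^+$ be the two roots of $C\xi S_j(s)=p|s|$, and put
\begin{gather*}
a_j=\min\{u_j(0),s_j^-\},\qquad b_j=\max\{u_j(0),s_j^+\},\\
\delta=\min\Bigl\{-\varphi(\bu(0)),\ \frac{\varphi_0}{2},\
\Bigl(\frac{p\varphi_0}{2Lp_\perp\xi}\Bigr)^{1/\gamma_\perp}\Bigr\},\\
\cK=\{\bu:\ a_j\le u_j\le b_j\text{ for all }j,\ \ \varphi(\bu)\le-\delta\}.
\end{gather*}
The third entry of $\delta$ is omitted if $L=0$. The set $\cK$ is the $\cK_{\xi,0}$ of \cite{source}. It is a compact subset of $\cU$ that contains $\bu(0)$ and has $\mathbf0$ in its interior. By construction,
\begin{equation}\label{eq:K}
\begin{aligned}
C\xi S_j(s)&\le p|s|\quad\text{for }s\in\{a_j,b_j\},\\
p_\perp\delta^{\gamma_\perp}L\xi&\le p\varphi_0/2 .
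\end{aligned}
\end{equation}

\begin{definition}[Compatibility]\label{d:compat}
The level $c$ is \emph{compatible with bound $\xi$} if $\|\buc\|\le\xi$ for all $t\ge0$, all $\bz$ with $V\le c$, all $\bu\in\cK$, and all $\bG\in\cG(\bu)$.
\end{definition}

Since $\|\buc\|=\|\bg\||w|/(\bg^\top\bG\bg)$, this is the inequality $Q_c(\xi)\le\xi$ of \cite[Definition~3]{source}. The additional realizability clause in that definition is not needed, and neither is the separation condition in \cite[Assumption~4]{source}.

\begin{lemma}[Strict boundary test]\label{l:boundary}
Let Assumptions~\ref{a:phi}--\ref{a:model} hold, and let $c$ be compatible with bound $\xi$. For $t,\bz,\bu,\bG$ as in Definition~\ref{d:compat}, put $\bF=\bG\buc-p\bu$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\varphi(\bu)=-\delta$, then $\nabla\varphi^\top\bF<0$.
\item If $u_j\in\{a_j,b_j\}$, then $u_jF_j<0$.
\end{enumerate}
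\end{lemma}

\begin{proof}
\textit{Joint boundary.} Convexity gives $\nabla\varphi^\top\bu\ge\varphi(\bu)-\varphi(\mathbf0)\ge\varphi_0/2$. Thus $\bu\ne\mathbf0$ and $S(\bu)<1$. By \eqref{eq:G} and \eqref{eq:K},
\[
\nabla\varphi^\top\bG\buc\le p_\perp\delta^{\gamma_\perp}S(\bu)L\xi<p\varphi_0/2\le p\nabla\varphi^\top\bu .
\]

\textit{Box faces.} Suppose that $u_jF_j\ge0$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
p|u_j|\le|(\bG\buc)_j|&\le\|\bG\buc\|\le C\xi S(\bu)\\
&\le C\xi S_j(u_j)\le p|u_j|,
\end{aligned}
\end{equation}
so all five inequalities are equalities. The second and fourth put $\bG\buc$ and $\bu$ on the $j$th axis. The first, together with $u_jF_j\ge0$, then gives $\bF=\mathbf0$. Hence $\varphi(\bu)<-\delta$ by (a). The third forces $\|\buc\|=\xi$ and $\bG\buc=CS(\bu)\buc$.

Keep $\bz$ and $t$ fixed. Since $w=\bg^\top\bG\buc$, compatibility and \eqref{eq:G} give
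\[
|w(\bu')|\le C\xi\|\bg\|S(\bu')\qquad\text{for all }\bu'\in\cK .
\]
Equality holds at $\bu'=\bu$, because $\buc$ is parallel to $\bg$. Take a coordinate vector $\mathbf e_\ell$ with $\ell\ne j$. For small $\varepsilon>0$, both points $\bu\pm\varepsilon\mathbf e_\ell$ lie in $\cK$, and $S$ is smaller at both than at $\bu$. Hence $|w(\bu\pm\varepsilon\mathbf e_\ell)|<|w(\bu)|$, which is impossible for an affine function.
\end{proof}

We use one external result, the basic existence theorem for differential inclusions \cite[\S7]{filippov}. If the right-hand side is upper semicontinuous on $[0,\infty)\times D$, with $D$ open, and has nonempty compact convex values, then a solution starts from every point of $D$. Each solution extends to a maximal one, which is defined for all $t\ge0$ if it stays in a compact subset of $D$. For a single-valued right-hand side, this is Peano's theorem with continuation.

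\begin{theorem}[{\cite[Theorem 2]{source}}]\label{t:main}
Let Assumptions~\ref{a:phi}--\ref{a:model} hold, let $\bu(0)\in\cU$, and let $c$ be compatible with bound $\xi$. If $V(0)\le c$, then the closed loop has a solution. Every maximal solution is defined for all $t\ge0$ and satisfies:
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\bu(t)\in\cK\subset\cU$ for all $t\ge0$;
\item all closed-loop signals are uniformly bounded;
\item $\|\bz(t)\|^2\le\|\bz(0)\|^2e^{-2\lambda t}$, where $\lambda=\min\{k_1,\dots,k_n,k_\varrho+p\}$;
\item $\|\buc(t)\|\le\xi$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\bG\mapsto\bG\bg/(\bg^\top\bG\bg)$ is linear-fractional with positive denominator, so it sends segments to segments. The closed-loop velocity sets are thus convex, as well as nonempty, compact, and upper semicontinuous. A solution therefore exists. Take any maximal solution, defined on $[0,T)$.

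\textit{Step 1: The errors.} Put $k_{n+1}=k_\varrho+p$. Substituting \eqref{eq:eta}--\eqref{eq:uc} into the derivative of \eqref{eq:z} gives
\begin{align*}
\dot z_i&=-g_{i-1}z_{i-1}-k_iz_i+g_iz_{i+1},\qquad i\le n,\\
\dot z_{n+1}&=\dot\bg^\top\bu+w-px_{n+1}-\dot\eta_n=-z_n-k_{n+1}z_{n+1}.
\end{align*}
The cross terms cancel, so $\dot V=-\sum_{i=1}^{n+1}k_iz_i^2\le-2\lambda V$. This proves (iii) and $V\le c$ on $[0,T)$, with no bound on $\buc$ required.

\textit{Step 2: The input.} Suppose that $\bu$ leaves $\cK$, and let $t_1$ be the infimum of the times at which it is outside. Then $\bu(t_1)\in\cK$. Each of the $2m+1$ inequalities defining $\cK$ that is slack at $t_1$ stays slack for a short time. For each active one, Lemma~\ref{l:boundary} shows that all velocities at $t_1$ point strictly inward. By upper semicontinuity this remains true for a short time, so the inequality is preserved. Thus $\bu$ stays in $\cK$ beyond $t_1$, a contradiction. This proves (i) on $[0,T)$, and (iv) follows from Definition~\ref{d:compat}.

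\textit{Step 3: Completeness.} The solution stays in the compact set $\cX_c\times\cK\subset\cX\times\cU$, so $T=\infty$. The signals $\eta_i$, $\dot\eta_i$, $w$, and $\dot\bx$ are continuous functions of $(\bx,\bu)$ and the reference data, which range in compact sets. They are therefore bounded, and so is $\dot\bu$ by (iv) and \eqref{eq:G}. This proves (ii).
\end{proof}

\begin{remark}[The convention on $Z$]\label{rem:cara}
The only singular point discussed in \cite{source} is the origin, where Carath\'eodory solutions are used. If $Z=\{\mathbf0\}$, these are exactly our solutions. Indeed, $\dot\bu=\mathbf0$ at almost every time at which $\bu=\mathbf0$. This forces $w=0$, and then \eqref{eq:filter} holds for every positive definite value of $\bG(\mathbf0)$.

Moreover, the inequality $\|\bg\||w|\le\xi\,\bg^\top\bG\bg$ survives limits and convex combinations. Allowing all $\bG\in\cG(\bu)$ in Definition~\ref{d:compat} therefore imposes nothing new at interior points of $\cK$, including the origin. At a point of $Z\cap\partial\cK$, the condition in \cite{source} is undefined, and Definition~\ref{d:compat} is our reading of it.
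\end{remark}

\begin{remark}[Physical states suffice]
In the equality case of \eqref{eq:chain}, $\bg$ lies on the $j$th axis, so the shifts $\pm\varepsilon\mathbf e_\ell$ do not change $\bg^\top\bu$. For $m\ge2$, the theorem thus needs compatibility only where $\bg^\top\bu=z_{n+1}+\eta_n$. In particular, it does not matter which side of this identity is used to evaluate $\dot x_n$ in \eqref{eq:w}.
\end{remark}

\begin{remark}[One input]\label{rem:scalar}
The theorem also holds for $m=1$, with Step~2 replaced as follows. The gain cancels, and along a solution $\dot u=F(t,u)\triangleq w(\bz(t),u,t)/\bg-pu$. This is a polynomial in $u$ with continuous coefficients. Write $\cK=[\alpha,\beta]$. Part (a) of Lemma~\ref{l:boundary} and the last four inequalities in \eqref{eq:chain} do not use $m\ge2$, and they give $F(t,\beta)\le0\le F(t,\alpha)$. Hence $\frac{d}{dt}(u-\beta)\le A(t)(u-\beta)$ for a continuous function $A$, and an integrating factor yields $u\le\beta$. The bound $u\ge\alpha$ is symmetric.
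\end{remark}

\section{Illustrative Example}
If $Q_c(\xi)<\xi$, the third inequality in \eqref{eq:chain} is strict, and the proof of Lemma~\ref{l:boundary} ends at that display. The rest of that proof serves only the case $Q_c(\xi)=\xi$, which the theorem of \cite{source} allows.

A scalar example shows why continuation alone does not settle this case. Consider
\[
\dot u=u_c-u,\qquad u_c=u+\sqrt{\max\{u-1,0\}} .
\]
Every command with $|u_c|\le1$ keeps $u$ in $[-1,1]$, and the feedback satisfies $|u_c|\le1$ on $[-1,1]$. Nevertheless, $u(t)=1+t^2/4$ is a solution that leaves the interval. The two implications used in the continuation argument are therefore insufficient by themselves. The example is not an AJ-APIR loop, and Lemma~\ref{l:boundary} excludes such tangential exits for multi-input AJ-APIR loops.

\section{Conclusions}
On a compatible sublevel, and under the standing assumptions, the AJ-APIR tracking theorem follows from two facts. The errors decay for as long as a solution exists, and the input velocity points strictly into $\cK$ on its boundary. The argument needs no invariance theorem for external commands, no uniform lower bound on the gain, no continuation in the command bound, and no uniqueness of solutions. It retains the invariant set, the command bound, and the decay rate of \cite{source}.

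\end{document}
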